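# PALO Lower Bounds: What It Costs to Name Any Local Optimum

Claude

*Autonomous unpublished manuscript*

**Abstract:** The number of samples that PALO$_1$ [Gre93] spends on one climb is governed by the range $\Lambda$ of the difference between neighboring utilities, and not by the height of the landscape. So is the number needed to check a proposed $\epsilon$-local optimum. We ask whether *finding* one can be equally cheap for a learner that need not climb: it may reuse its samples, evaluate every element, and jump anywhere. It cannot. If the expected utilities span $K\epsilon$ and neighborhoods have about $\log K$ elements, the worst-case sample complexity is $\tilde\Theta(\Lambda^2/\epsilon^2+\sqrt K\,\Lambda/\epsilon)$. The square root persists in standard spaces. For fixed small $\epsilon$, finding an $\epsilon$-local maximum of the mean of a random 1-Lipschitz function takes $\tilde\Theta(\sqrt d)$ samples, both on $\{0,1\}^d$ and on the orderings of $d$ experiments, although checking one takes $O(\log d)$. The lower bounds are unconditional. They rest on a landscape that has no spurious flat spot, even where the samples disagree about which way is up.

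## 1 Introduction

We use the setting of [Gre93], with all sets finite. Each performance element $\Theta$ has a set $\mathcal T[\Theta]$ of neighbors and a utility $c(\Theta,q)$ on each sample $q\in\mathcal Q$. Samples are drawn independently from an unknown distribution $P$, and $\mathrm C[\Theta]=E[c(\Theta,q)]$. An element $\Theta$ is an *$\epsilon$-local optimum* if no neighbor $\Theta'$ has $\mathrm C[\Theta']\ge \mathrm C[\Theta]+\epsilon$. A PALO-algorithm must, with high probability, reach such an element through a series of strict improvements.

That note works with two ranges. The global range $\lambda$ is that of $c$ itself. The local range $\Lambda(\Theta,\Theta')$ is that of $c(\Theta',q)-c(\Theta,q)$ as $q$ varies. It is at most $2\lambda$, and is much smaller when a transformation alters a small part of a large system. PALO$_1$'s tests use only the local range. With $b$ neighbors and local ranges at most $\Lambda$, one decision to climb or stop takes $O((\Lambda/\epsilon)^2\log b)$ samples at constant confidence.

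PALO$_1$ pays this price again for each climb, so its total grows with the height of the landscape. Is this growth a cost of hill-climbing, or of local optimality itself? To separate the two, we drop every requirement on the route.

**Definition 1** *A "landscape" consists of elements, neighborhoods, a utility function and a set $\mathcal P$ of possible distributions. It has "type $(b,\Lambda,K)$" if*

1. *every element has at most $b$ neighbors;*
2. *$\Lambda(\Theta,\Theta')\le\Lambda$ whenever $\Theta'\in\mathcal T[\Theta]$; and*
3. *$\max_\Theta \mathrm C[\Theta]-\min_\Theta \mathrm C[\Theta]\le K\epsilon$ for every $P\in\mathcal P$.*

*A "finder" is a randomized procedure that knows the landscape, has unlimited computing power, and sees each sample it draws in full. For every $P\in\mathcal P$, it must name an $\epsilon$-local optimum with probability at least $2/3$. Its "cost" is the supremum over $P\in\mathcal P$ of its expected number of samples.* □

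One can always take $K=\lambda/\epsilon$, and every PALO-algorithm with $\delta\le1/3$ is a finder.

Suppose $\Lambda\ge11\epsilon$ and $\log_2K+4\le b\le\mathrm{polylog}\,K$. We show that the best finder, on the worst landscape of type $(b,\Lambda,K)$, has cost

$$\tilde\Theta\left(\frac{\Lambda^2}{\epsilon^2}+\frac{\Lambda}{\epsilon}\sqrt K\right),\tag{1}$$

where $\tilde\Theta$ hides powers of $\log(K\Lambda/\epsilon)$. Height is thus nearly free up to $K=\Lambda^2/\epsilon^2$, and costs a square root afterwards. The upper bound is attained by a hill-climber, so in the worst case the freedom to look ahead and jump saves only logarithmic factors.

We also show that no unusual neighborhood structure is needed. Take the cube $\{0,1\}^d$ with bit flips, or the orderings of $d$ experiments with the transformations $\tau_{ij}$ of [Gre93, Section 4]. Suppose neighboring utilities differ by at most $\Lambda/2$ on every sample. For any fixed ratio $\Lambda/\epsilon\ge904$, the worst-case cost is

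$$\tilde\Theta(\sqrt d).\tag{2}$$

The lower bounds are the contribution of this note. The upper bounds follow from published mechanisms for reusing data.

## 2 The Hard Landscape, and Variants

The landscape is built on a tree, certain leaves of which are hard to identify from samples. We arrange that every local optimum reveals such a leaf.

**The Tree:** Fix a large integer $k$, and let

$$L=\lceil\log_2k\rceil+3,\qquad M=\lceil2(500L)^2\ln(40k)\rceil,\qquad W=\sqrt{500k/M}.$$

We take $k$ large enough that $W\ge2$.

A *node* is a word $v=(y_1,a_1)\cdots(y_j,a_j)$ over $\{\pm1\}^2$, of length $0\le j\le k$. We call its letters *steps*, and call $v$ a *leaf* if $j=k$. Its prefixes of lengths $i$ and $i-1$ are $v_{\le i}$ and $v_{<i}$.

A *table* $x$ assigns a number in $[-1,1]$ to every non-leaf node. When $v$ is understood, we write $x_i=x(v_{<i})$. The *score* of $v$, and for $j\ge1$ its *grade* and *heat*, are

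$$\begin{aligned}
S(v,x)&=\textstyle\sum_{i=1}^{j}(y_ix_i-a_iW),\\
G(v,x)&=\max\{\,|S(v,x)|/W,\ -100L\,y_jx_j\,\},\\
H(v,x)&=\max_{1\le s\le j}\{\,G(v_{\le s},x)-\log_2(j-s+1)\,\}.
\end{aligned}$$

Here $y_i$ is a guess at the sign of $x_i$, and the $a_i$ keep a running estimate of $\sum y_ix_i$ in units of $W$. The grade measures how badly either job is being done. The heat remembers an error of grade $g$ for about $2^g$ steps.

Let $h(v,x)=1$ if $H(v,x)\ge2$, in which case we call $v$ (and its last step) *hot*. Otherwise let $h(v,x)=0$. A leaf $v$ is *sound* for a table $p$ if $G(v_{\le s},p)\le L$ for all $1\le s\le k$.

**The Samples:** Each table $p$ determines a distribution $P_p$. First draw a *raw table* $x$: independently for each non-leaf node $u$, let $x(u)$ be the average of $M$ independent $\pm1$ coins with mean $p(u)$. Call $u$ *visible* if $|S(u',x)|\le LW$ for every prefix $u'$ of $u$, including $u$ itself. The sample $q$ is the restriction of $x$ to its visible nodes.

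The sample determines every $h(v,x)$. If $v$'s parent is visible, then so are all the entries that $H(v,x)$ uses. If it is not, then some prefix of $v$ has grade above $L$, so $H(v,x)>L-\log_2k\ge3$ and $v$ is hot. We may therefore write $h(v,q)$.

**The Elements:** For a binary string $t$, let the *debt* $D(t)$ be the largest excess of 0s over 1s in any prefix of $t$, the empty prefix included. Then

$$D(0t)=D(t)+1,\qquad D(1t)=\max\{D(t)-1,0\}.\tag{3}$$

A performance element is a triple $\Theta=(v,z,t)$, where

- $v$ is a node, of some length $j$;
- $z\in\{0,1\}^j$ records which steps of $v$ are *marked*;
- $t$ is a binary string of length at most $k-j$, called the *trail*.

The triple must be *legal*: $D(z't)=0$ for some, possibly empty, suffix $z'$ of $z$. Its utility is

$$c_0(\Theta,q)=\sum_{i:\,z_i=0}\bigl(2-10\,h(v_{\le i},q)\bigr)\;-\;6\,|\{i:z_i=1\}|\;+\;4D(t)-|t|.\tag{4}$$

This lies in $[-8k,3k]$. Figure 1 lists the transformations, of which there are at most $\log_2k+7$. One whose condition fails leaves $\Theta$ unchanged. The last column follows from Equations 3 and 4, with $h$ referring to the step concerned.

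| Name | Condition | Action | Change in $c_0$ |
|---|---|---|---|
| PUSH$(y,a)$ | $t$ empty, $j<k$ | append the unmarked step $(y,a)$ | $2-10h$ |
| MARK$(\ell)$, $\ell=1,2,4,\dots$ | $t$ empty, $\ell\le j$ | mark the earliest unmarked step among the last $\ell$, if any | $10h-8$ |
| POP | $j\ge1$, result legal | delete step $j$; replace $t$ by $z_jt$ | $1+10h$ if $z_j=0$; $1$ or $5$ if $z_j=1$ |
| ERASE | $t$ nonempty, $D(t)=0$ | delete the last symbol of $t$ | $1$ |

Figure 1: Transformations of the Hard Landscape

In words, a climber goes deeper while it has a step that most samples find cold. A step that most samples find hot is worth about $-8$, so the climber gains by marking it and accepting a certain $-6$. Marked steps then pay for a retreat. Popping an unmarked step runs up debt, popping a marked step repays it, and legality ensures that repayment is possible. Every move of the retreat is uphill on every sample.

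**Comments:** First, it is not enough to make sound leaves hard to find. If utility simply grew with depth, a finder could name any leaf. The unsound part of the tree must contain no local optimum.

Second, it is not enough to make unsound branches slope back toward the root. Each sample has its own opinion of a branch. On a borderline branch the opinions average to a slope of zero, and the result is a plateau of local optima. Heat provides a way off this plateau. Samples agree on grades up to a small additive constant, and hence on the length of a hot stretch up to a small factor. So wherever they dispute the best way forward, they agree that a sizeable part of the recent past was hot.

Third, a long ramp back to an ancestor would become a plateau itself whenever its two ends had equal expected utility. Marks prevent this. They turn a loss that depends on $P$ into a known loss, one step at a time, and a retreat is available only once enough loss is known.

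Theorem 1, in Appendix A, derives the lower bound in Equation 1 from this landscape.

**Variants:** Altering the first step of $v$ can alter every term of Equation 4, so $c_0$ is not Lipschitz in the obvious encoding of an element. It becomes Lipschitz if we write $v$ in a tree code [Sch96], under which paths that diverge early differ in many places. Each transformation still changes only one symbol. Theorem 2 uses this to place the landscape inside the cube, and inside the space of orderings, with no new local optima.

## 3 Matching PALO-Algorithms

The two climbers below draw one batch of $n$ samples and reuse it for at most $R=\lfloor4K\rfloor+1$ rounds.

PALO$_S$ gives the batch to the statistical-query mechanism of [GLL+26]. In each round it requests every neighbor's expected gain, to within $\epsilon/4$. It climbs to a neighbor whose estimate is at least $\epsilon/2$, and stops if there is none.

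PALO$_E$ suits large neighborhoods. It scores each neighbor by its empirical gain, and gives the option of stopping the score $\epsilon/2$. It then picks an option with probability proportional to $\exp(\eta_0n\cdot\text{score}/2\Lambda)$, for a parameter $\eta_0$ set in the appendix. This is the exponential mechanism [MT07], used against overfitting as in [DFH+15, BNS+16]. Hardt's leaderboard algorithm [Har17] is a close relative.

**Comparison of the Bounds:** Theorem 3 shows that, with high probability, both systems improve on every climb and stop at an $\epsilon$-local optimum. Table 1 omits logarithmic factors.

| | Every move improves | Total samples |
|---|---|---|
| Fresh batch per climb, as in [Gre93] | + | $K(\Lambda/\epsilon)^2$ |
| PALO$_E$ | + | $\sqrt K(\Lambda/\epsilon)^2$ |
| PALO$_S$ | + | $(\Lambda/\epsilon)^2+\sqrt{bK}\,\Lambda/\epsilon$ |
| Lower bound for all finders | not required | $(\Lambda/\epsilon)^2+\sqrt K\,\Lambda/\epsilon$ |

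Table 1: Sample Costs on Landscapes of Type $(b,\Lambda,K)$

The last two rows give Equation 1. Both spaces in Equation 2 have diameter at most $d$ and degree at most $d^2$, so we may take $K=d\Lambda/2\epsilon$ there. PALO$_E$ then matches Theorem 2.

**Comparison to Earlier Lower Bounds:** The classical bounds for local search count function evaluations [Ald83, Aar04] or communicated bits [BDN19]. A finder has both for free. As in [BDN19], we embed a hard graph in the cube and make the remaining vertices flow toward it; here the embedding must also keep every sample's utility Lipschitz.

The closest sample bounds are those for answering adaptive statistical queries [HU14, SU15]. They do not apply to a finder, for two reasons. Their queries come from an adversary who knows the distribution and reveals one query at a time, whereas a finder sees the whole landscape. (Without that inside knowledge, [Eld16] gives bounds for a restricted family of mechanisms, and [NST23] for efficient mechanisms under cryptographic assumptions.) More importantly, they demand accurate intermediate answers, and a finder gives none. Livni [Liv24] shows that this distinction matters in convex optimization: under assumptions on the estimator, accurate gradients along the way cost more than a good final point.

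Our Lemma 3 adapts the fingerprinting method of [Tar03, HU14, SU15], which scores each sample by its correlation with the output and cuts off those whose scores grow large. It uses a Beta prior, as in [SU17]. The passage from hard paths to hard local optima, in Lemma 2 and Theorem 2, is the main new step. We know of no earlier lower bound for finders that grows polynomially with $K$ or $d$ when $\Lambda/\epsilon$ is fixed.

## A Proofs

**Lemma 1** *Fix a table $p$ and a nonempty node $v$. Under $P_p$, the probability that $v$ is hot is at least $0.9$ if $H(v,p)\ge2.2$, and at most $0.1$ if $H(v,p)<1.8$.*

**Proof:** Along $v$, the raw entries $x_i$ are independent, with means $p_i$ and variances at most $1/M$. Kolmogorov's maximal inequality and Hoeffding's inequality give, respectively,

$$\Pr\Bigl[\max_s|S(v_{\le s},x)-S(v_{\le s},p)|>\tfrac W5\Bigr]\le\frac{25k}{MW^2}=\frac1{20},$$

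$$\Pr\Bigl[\max_s|x_s-p_s|>\tfrac1{500L}\Bigr]\le2k\exp\Bigl(-\frac{M}{2(500L)^2}\Bigr)\le\frac1{20}.$$

Outside these two events, every $G(v_{\le s},x)$ is within $0.2$ of $G(v_{\le s},p)$. Hence $|H(v,x)-H(v,p)|\le0.2$. □ (Lemma 1)

**Lemma 2** *Fix a table $p$, and an element $\Theta=(v,z,t)$ such that $v$ is not a sound leaf for $p$. Then some transformation increases the expectation of $c_0$ under $P_p$ by at least $1$.*

**Proof:** POP and ERASE gain at least $1$ on every sample, whenever they apply.

Suppose $t$ is nonempty. If $D(t)=0$, then ERASE applies, and its result has no debt and so is legal. If $D(t)>0$, then the suffix $z'$ that witnesses legality is nonempty. POP moves the last symbol of $z'$ to the front of $t$ and leaves the string $z't$ unchanged, so POP applies.

Now suppose $t$ is empty. Every triple with an empty trail is legal. Let $j$ be the length of $v$, and call step $i$ *surely hot* if $H(v_{\le i},p)\ge2.2$. There are two cases.

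**A.** *For some power of two $\ell\le j$, the steps $j-\ell+1,\dots,j-\lfloor\ell/2\rfloor$ are all surely hot.*

If any of these $\lceil\ell/2\rceil$ steps is unmarked, then MARK$(\ell)$ marks one of them. By Lemma 1, it gains at least $10(0.9)-8=1$ in expectation. Otherwise the last $\ell$ symbols of $z$ form a string $z'$ that begins with $\lceil\ell/2\rceil$ ones. Then $D(z')=0$, so POP applies.

**B.** *There is no such $\ell$.* We claim that

$$G(v_{\le s},p)<1.8+\log_2(j-s+2)\qquad(1\le s\le j).\tag{5}$$

Suppose this fails at $s$. Put $m=j-s+1$, and let $\ell$ be the largest power of two not exceeding $m$, so that $\ell\ge(m+1)/2$. Each step $i$ from $j-\ell+1$ to $j-\lfloor\ell/2\rfloor$ satisfies

$$1\le i-s+1\le m-\lfloor\ell/2\rfloor\le\tfrac34(m+1).$$

Therefore

$$H(v_{\le i},p)\ge1.8+\log_2(m+1)-\log_2(i-s+1)\ge1.8+\log_2\tfrac43>2.2.$$

This would put us in Case A, so Equation 5 holds.

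If $j=k$, Equation 5 bounds every grade by $1.8+\log_2(k+1)\le L$, making $v$ a sound leaf. Hence $j<k$. Also $|S(v,p)|<2.2W$, since either $v$ is the root or Case A fails for $\ell=1$.

Let $y$ be the sign of $p(v)$ and $a$ the sign of $S(v,p)$, where the sign of $0$ is $+1$. The child $v'=v\,(y,a)$ has $y\,p(v)\ge0$ and

$$|S(v',p)|\le\bigl|\,|S(v,p)|-W\bigr|+1\le1.2W+1\le1.7W.$$

So $G(v',p)\le1.7$. With Equation 5, this gives $H(v',p)<1.8$. By Lemma 1, PUSH$(y,a)$ gains at least $2-10(0.1)=1$ in expectation. □ (Lemma 2)

**Lemma 3** *Let $k$ be sufficiently large, and draw the entries of $p$ independently and uniformly from $[-1,1]$. Any procedure that receives*

$$n<n_0:=\frac{k}{25M(2L+3)W}=\Theta\Bigl(\frac{\sqrt k}{\log^{5/2}k}\Bigr)$$

*samples from $P_p$ names a sound leaf for $p$ with probability at most $1/10$.*

**Proof:** We first show that sound leaves correlate with $p$. Along a fixed leaf, the $|p_i|$ are independent and uniform on $[0,1]$, so

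$$\Pr\Bigl[\sum_i|p_i|\le k/20\Bigr]\le\frac{(k/20)^k}{k!}\le(e/20)^k.$$

Hence, except with probability $(e/5)^k$, all $4^k$ leaves have $\sum_i|p_i|>k/20$. A sound leaf has $y_ip_i\ge-1/100$, and so $y_ip_i\ge|p_i|-1/50$, for every $i$. Outside the exceptional event, every sound leaf therefore satisfies

$$\sum_{i=1}^k y_ip_i\ge 3k/100.\tag{6}$$

Next we compute the posterior. A node is visible exactly when it is the root, or its parent is visible and its own score is at most $LW$ in absolute value. That score uses only entries at proper ancestors. By induction on depth, a raw table yields a given sample $q$ exactly when it agrees with $q$ on the nodes visible in $q$. So $P_p(q)$ is a product of binomial probabilities, one for each of those nodes.

Let $x^1,\dots,x^n$ be the samples, and let $n_u$ count those in which $u$ is visible. Given the samples, the entries $p(u)$ are independent, and $(1+p(u))/2$ has the Beta posterior for $Mn_u$ coin flips under a uniform prior. Thus $p(u)$ has posterior variance at most $1/(Mn_u+3)$, and posterior mean

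$$\bar p(u)=\frac{M\sum_r x^r(u)}{Mn_u+2},$$

where $r$ runs over the samples in which $u$ is visible. Rearranging,

$$\sum_r\bigl(x^r(u)-\bar p(u)\bigr)=\frac2M\,\bar p(u).\tag{7}$$

This holds at every node and for every data set, so it does not matter how the procedure selects its leaf.

Condition on the samples and on the procedure's coins, which fixes the named leaf $v$. In sample $r$, the nodes $v_{<i}$ are visible for $i$ in an initial segment $1,\dots,J_r$. Since $v_{<J_r}$ is visible and one step changes a score by at most $W+1$,

$$|S(v_{\le J_r},x^r)|\le(L+2)W.\tag{8}$$

Put $J=\max_rJ_r$ (or $0$ if $n=0$), and

$$E_j=\sum_{i\le j}y_i(p_i-\bar p_i)=S(v_{\le j},p)-S(v_{\le j},\bar p).$$

The summands are conditionally independent, with mean zero. Their variances are at most $1$, and at most $1/M$ for $i\le J$. By the inequalities of Kolmogorov and Chebyshev, except with probability $1/500+10^4/k$ we have

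$$\max_{j\le J}|E_j|\le W\qquad\text{and}\qquad|E_k|\le k/100.\tag{9}$$

Suppose $v$ is sound and Equations 6 and 9 hold. Then $\sum_iy_i\bar p_i\ge k/50$, and $|S(v_{\le J_r},\bar p)|\le(L+1)W$ for every $r$. Multiply Equation 7 at $u=v_{<i}$ by $y_i$, sum over $i$, and apply Equation 8:

$$\frac{k}{25M}\le\frac2M\sum_{i=1}^ky_i\bar p_i=\sum_{r=1}^n\bigl[S(v_{\le J_r},x^r)-S(v_{\le J_r},\bar p)\bigr]\le n(2L+3)W.$$

This contradicts $n<n_0$. The probability that $v$ is sound is thus at most $(e/5)^k+1/500+10^4/k$, which is below $1/10$ for large $k$. □ (Lemma 3)

**Theorem 1** *Let $\Lambda\ge11\epsilon$, $K\ge2$ and $b\ge\log_2K+4$. There is a landscape of type $(b,\Lambda,K)$ on which every finder has cost*

$$\Omega\left(\frac{\Lambda^2}{\epsilon^2}+\frac\Lambda\epsilon\cdot\frac{\sqrt K}{\log^{5/2}K}\right).$$

**Proof:** It suffices to give one landscape for each term.

For the first term, take two elements, each the other's neighbor, with utilities $0$ and $q\Lambda/2$. Here $q=\pm1$ has mean $2\epsilon/\Lambda$ or $-2\epsilon/\Lambda$. A finder must determine which. The two distributions have relative entropy $O(\epsilon^2/\Lambda^2)$, so any sequential test with error at most $1/3$ takes $\Omega(\Lambda^2/\epsilon^2)$ samples in expectation [Wal47]. This term dominates when $K$ is bounded, so we may now assume $K$ is large.

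For the second term, use the elements of Section 2 with $k=\lfloor K/11\rfloor$. Add a *null* sample, on which every element has utility $0$, and put $c=(\Lambda/11)c_0$ on all other samples. For each table $p$, let $\mathcal P$ contain the distribution that draws from $P_p$ with probability $\rho=11\epsilon/\Lambda$ and is null otherwise.

Each element has at most $\log_2k+7\le b$ neighbors. In each row of Figure 1, the possible changes together with $0$ lie in an interval of length $11$, so local ranges are at most $\Lambda$. Finally, $\mathrm C[\Theta]=\epsilon\,E_{P_p}[c_0(\Theta,q)]$, which spans at most $11k\epsilon\le K\epsilon$. The landscape therefore has the stated type. By Lemma 2, the node of every $\epsilon$-local optimum is a sound leaf.

Consider a finder of cost $N$, and draw $p$ as in Lemma 3. By Wald's identity, the finder draws at most $\rho N$ non-null samples in expectation. So it draws $n_0$ or more of them with probability at most $\rho N/n_0$. Given $\lceil n_0\rceil-1$ samples from $P_p$, we can simulate it by inserting null samples ourselves, giving up if our supply runs out. Lemma 3 then yields $2/3-\rho N/n_0\le1/10$, whence $N\ge n_0/2\rho$. □ (Theorem 1)

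**Theorem 2** *Let $\Lambda\ge904\epsilon$, and let $d$ be sufficiently large. Take as elements either $\{0,1\}^d$, where a transformation flips one bit, or the orderings of $d$ experiments, where a transformation moves one experiment to a new position. There are a utility function and a set of distributions such that neighboring utilities differ by at most $\Lambda/2$ on every sample, and every finder has cost*

$$\Omega\left(\frac\Lambda\epsilon\cdot\frac{\sqrt d}{\log^{5/2}d}\right).$$

**Proof:** We use the existence of tree codes [Sch96], in the following form. The nonempty nodes of the 4-ary tree of depth $k$ can be given labels $\chi(v)$ from an alphabet whose size does not depend on $k$, with this property: if $v$ and $v'$ both have length $j$, and their longest common prefix has length $i$, then $\chi(v_{\le s})\ne\chi(v'_{\le s})$ for at least half of the $s\in\{i+1,\dots,j\}$.

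*Step 1: Words.* Write $\Theta=(v,z,t)$ as a word of length $k$. Position $s\le j$ holds the pair $(\chi(v_{\le s}),z_s)$, the next $|t|$ positions hold the trail in two special symbols, and the rest are blank. The alphabet $A$ has constant size, distinct elements have distinct words, and each move in Figure 1 changes exactly one symbol.

Suppose the words of $\Theta$ and $\Theta'$ differ in $m$ positions. Let their nodes have lengths $j\le j'$ and a longest common prefix of length $i$. Fix $q$. In Equation 4, each step contributes a number in $[-8,2]$.

- In positions up to $i$, the contributions differ only where the symbols differ.
- In positions $i+1,\dots,j$, at least half of the symbols differ.
- In positions $j+1,\dots,j'$, all of the symbols differ.

So the total contributions of the steps differ by at most $20m$. Next, give the trail symbols 0 and 1 the weights $+1$ and $-1$, and all other symbols the weight $0$. Then $D(t)$ is the largest prefix sum of the word, so the debts differ by at most $2m$. The trail lengths differ by at most $m$. Altogether,

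$$|c_0(\Theta,q)-c_0(\Theta',q)|\le29m.\tag{10}$$

*Step 2: Bits.* Replace each symbol by its indicator vector in $\{0,1\}^A$, which doubles all distances. Define $f=c_0$ on the resulting points of $\{0,1\}^{|A|k}$.

For each move from $\Theta$ to $\Theta'$, add the bitwise OR of their two points. This *midpoint* is adjacent to both. It has exactly one block containing two 1s, so it encodes no element and it determines the pair $\{\Theta,\Theta'\}$. Give it the value

$$f=\tfrac12\bigl(c_0(\Theta,q)+c_0(\Theta',q)\bigr)-\tfrac14.$$

Under any $P_p$, moving from a midpoint to the better of its two ends gains at least $1/4$ in expectation. If the move from $\Theta$ to $\Theta'$ gains at least $1$, then moving from $\Theta$ to the midpoint gains at least $1/4$.

Let $Z$ be the set of encoded elements and midpoints. By Figure 1, a midpoint's value is within $6$ of the values at its ends. By Equation 10, two points of $Z$ at distance $m\ge1$ therefore differ in value by at most $12+14.5(m+2)\le56m$.

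*Step 3: The whole space.* Take $k=\lfloor d/(2|A|)\rfloor$. Both spaces contain an isometric copy of $\{0,1\}^{|A|k}$. For the cube, pad with zeros. For orderings, start from a fixed ordering and let bit $i$ say whether the adjacent experiments $2i-1$ and $2i$ are swapped. Each swap is one transformation, and no transformation reverses the relative order of more than one such pair.

Regard $Z$ as a subset of the chosen space, and extend $f$ by

$$F(w,q)=\min_{u\in Z}\{f(u,q)+56\,\mathrm{dist}(w,u)\}-57\,\mathrm{dist}(w,Z).$$

The minimum is McShane's extension [McS34]: it is $56$-Lipschitz and equals $f$ on $Z$. So $F$ is $113$-Lipschitz and equals $f$ on $Z$. Each $w\notin Z$ has a neighbor closer to $Z$, and moving there gains at least $1$ on every sample.

By Lemma 2 and Step 2, a point with no neighbor gaining at least $1/4$ must therefore encode an element whose node is a sound leaf. Put $c=(\Lambda/226)F$ and add null samples as before, now with $\rho=904\epsilon/\Lambda$. Neighboring utilities differ by at most $\Lambda/2$, and a gain of $1/4$ becomes a gain of $\epsilon$. The last paragraph of the proof of Theorem 1 again bounds the cost below by $n_0/2\rho$. □ (Theorem 2)

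**Theorem 3** *Let $\Lambda\ge\epsilon$, $K\ge2$, $0<\delta<1$ and $B=bK\Lambda/(\epsilon\delta)$. On every landscape of type $(b,\Lambda,K)$, each of the following, with probability at least $1-\delta$, gains at least $\epsilon/4$ on every climb and stops at an $\epsilon$-local optimum:*

1. PALO$_S$, *with $n=\bigl((\Lambda/\epsilon)^2+\sqrt{bK}\,\Lambda/\epsilon\bigr)\,\mathrm{polylog}\,B$ samples;*
2. PALO$_E$, *with $n=O\bigl((\Lambda/\epsilon)^2\sqrt K\log^{3/2}B\bigr)$ samples.*

**Proof:** At most $\lfloor4K\rfloor$ successive climbs can each gain $\epsilon/4$. It therefore suffices to show that the decisions in the first $R$ rounds are correct.

For Part 1, we use [GLL+26, Theorem 1.2]. For any distribution on a finite domain, its mechanism estimates the means of $m$ adaptively chosen $[0,1]$-valued functions, all to within $\alpha$ with probability $1-\delta$, from $(\sqrt m/\alpha+1/\alpha^2)\,\mathrm{polylog}(2m/\alpha\delta)$ samples. Shift each difference $c(\Theta',\cdot)-c(\Theta,\cdot)$ and divide it by $\Lambda$, so that it lies in $[0,1]$. Take $m=bR$ and $\alpha=\epsilon/4\Lambda$. Each climb then gains at least $\epsilon/4$, and when PALO$_S$ stops, no neighbor gains more than $3\epsilon/4$.

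For Part 2, set

$$\eta=\frac{\epsilon}{144\Lambda},\qquad\beta=\frac{\eta\delta}{5Rb},\qquad\eta_0=\frac{\eta}{\sqrt{8R\ln(1/\beta)}}.$$

Replacing one sample changes each score by at most $\Lambda/n$, so each round is $\eta_0$-differentially private [MT07]. By advanced composition [DR14, Corollary 3.21], the whole run is $(\eta,\beta)$-differentially private.

We now use [BNS+16, Theorem 7.2]. Let $\eta<1/3$, $\beta<\eta/4$ and $n\ge\eta^{-2}\log(4\eta/\beta)$. If an $(\eta,\beta)$-private algorithm outputs a $[0,1]$-valued function, then its empirical and true means differ by less than $18\eta$, except with probability $\beta/\eta$. Apply this to each of the at most $Rb$ differences that the run examines. Except with probability $\delta/5$, every empirical gain is within $18\eta\Lambda=\epsilon/8$ of the true gain.

In each round, the chosen score falls more than $\epsilon/8$ below the best with probability at most $(b+1)\exp(-\eta_0n\epsilon/16\Lambda)$. An $n$ of the stated order makes this at most $\delta/2R$, and also meets the condition above. Outside all these events, each climb gains at least $\epsilon/2-\epsilon/8-\epsilon/8=\epsilon/4$. When PALO$_E$ stops, no neighbor gains more than $\epsilon/2+\epsilon/8+\epsilon/8<\epsilon$. □ (Theorem 3)

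**Further Extensions:** Three questions remain open.

1. Equation 1 measures height by expected utility. If we bound the per-sample range $\lambda$ instead, taking $k=\lfloor\lambda/\Lambda\rfloor$ in the proof of Theorem 1 gives $\tilde\Omega(\Lambda^2/\epsilon^2+\sqrt{\lambda\Lambda}/\epsilon)$. This matches Theorem 3 in its dependence on $\lambda$, but leaves a factor $\sqrt{\Lambda/\epsilon}$ in the second term. Equation 2 likewise settles the dependence on $d$, but not on $\Lambda/\epsilon$.
2. Our neighborhoods have logarithmic size, because of the MARK transformations. We do not know whether constant size suffices.
3. Our samples are exponentially large tables, and Theorem 2 concerns general utilities on orderings rather than the test-cost utility simulated in [Gre93]. It would be useful to know which succinct families of utilities avoid the square root.
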